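\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Throughput Capacity of Uncoded Cell-Partitioned MANETs under I.I.D.\ Mobility: Sharp Asymptotics for Sublinear Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known throughput and delay formulas for mobile ad hoc networks (MANETs) with source buffer size $B_s$ and relay buffer size $B_r$ describe particular two-hop schemes. This paper optimizes over all causal routing and scheduling policies, including those with many hops and packet replication. We consider $n$ nodes in a cell-partitioned network with i.i.d.\ mobility and one uncoded unicast transmission per cell per slot, and we average throughput over the flows. We first prove an explicit upper bound on throughput. We then show that a two-hop scheme with cell-local decisions attains it up to a factor $1-o(1)$ whenever $B_r=o(n)$ or the node density diverges, even if $B_s=1$. With the best cell size, the capacity is asymptotic to $\sqrt{B_r/(4n\ln 2)}$ when $B_r\to\infty$ and $B_r=o(n)$. For a specified range of loads and cell sizes, the scheme also asymptotically minimizes delay among policies that neither copy nor discard admitted packets. Finally, at constant density with paired traffic, we show that the gap to the infinite-buffer capacity is $e^{-\Theta(B_r)}$ once $B_r/n$ exceeds an explicit constant.
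\end{abstract}

\section{Introduction}
In a mobile ad hoc network (MANET), nodes can carry packets toward their destinations instead of forwarding them over many hops. This saves transmissions but consumes memory, so the performance limits of a MANET depend on its buffers. Earlier studies fall into two groups, according to whether the buffers are taken to be infinite or finite.

For infinite buffers, Grossglauser and Tse \cite{GT} showed that two-hop relay (2HR) routing sustains a constant throughput per flow. Neely and Modiano \cite{NM} computed the exact capacity of a cell-partitioned network with i.i.d.\ mobility and paired traffic, and showed that delay without redundancy is at least of the order of the number of cells. Urgaonkar and Neely \cite{UN} extended the capacity formula to Markovian mobility and adjacent-cell transmissions. El Gamal \emph{et al.} \cite{EG} studied how throughput can be exchanged for delay, in particular by changing the cell size.

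For $n$ nodes with relay buffers of size $B_r$, Herdtner and Chong \cite{HC} obtained an $O(\sqrt{B_r/n})$ upper bound on throughput per node. Liu \emph{et al.} \cite{LiuAH} analyzed 2HR with an optimized ratio between its two kinds of relay transmissions and obtained throughput $\Theta(B_r/n)$. Delay was treated in \cite{LiuTWC}. The work closest to ours is that of Liu, Xu, Shen, Jiang and Taleb \cite{Liu}, who also limited the source buffer to a size $B_s$. They gave throughput and delay formulas for 2HR at every load, and the maximum throughput
\begin{equation}
T_{\rm 2HR}=p_{sd}+p_{sr}\frac{B_r}{n-2+B_r}, \label{eq:old}
\end{equation}
where $p_{sd}$ and $p_{sr}$ are the probabilities that a node obtains a source-to-destination and a source-to-relay opportunity.

\subsection{Motivation}
The capacity in \cite{NM} is an optimum over all policies, whereas (\ref{eq:old}) describes one scheme. That scheme chooses the transmitter, the receiver and the operation without looking at the buffers. When $B_r$ is much smaller than $n$, the chosen relay rarely has a packet for the chosen receiver. We therefore ask for the best throughput and delay that the buffer constraint of \cite{Liu} permits. The formulas of \cite{Liu} are stated for a class of mobility models and MAC protocols. We restrict attention to the cell-partitioned network with i.i.d.\ mobility, and in return optimize over routing and scheduling.

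\subsection{Our Contributions}
All results concern uncoded unicast transmissions and throughput averaged over the flows.
\begin{itemize}
\item We give an explicit bound $C$ on the throughput of every causal policy. The capacity is $(1-o(1))C$ if $B_r=o(n)$, uniformly in the cell size, and also for every $B_r$ if the node density diverges.
\item We give throughput and delay guarantees at lower loads, using one packet of source buffer. Under the conditions of Remark~\ref{rem:opt} they are asymptotically optimal, the delay being compared with policies that neither copy nor discard admitted packets.
\item At constant density with paired traffic and $B_r/n$ above an explicit constant, the capacity lost to finite buffers is $e^{-\Theta(B_r)}$. The corresponding loss in (\ref{eq:old}) is $\Theta(n/B_r)$.
\item For $2\le B_r=o(n)$ we find the asymptotically best cell size. The resulting capacity has the order of the bound in \cite{HC}, and we determine its leading constant. At constant density and $B_r=o(n)$ we also find the asymptotic optimum under the LS-MAC protocol of \cite{Liu}.
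\end{itemize}

Section~\ref{sec:pre} defines the model and the scheme, and Section~\ref{sec:occ} relates buffer occupancy to transmission rates. Section~\ref{sec:perf} contains the main theorems. Sections~\ref{sec:case} and~\ref{sec:num} specialize them and compare them with earlier formulas, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
This section fixes the network model, the admissible policies, the metrics and our routing scheme.

\subsection{System Models}
\emph{Network Model}: There are $n\ge4$ nodes and $M=m^2$ cells, $m\ge2$. The density is $d=n/M$. At the start of each slot, every node moves to a uniformly random cell, independently of the other nodes and of the past. Each cell can then carry one packet from one of its nodes to one other of its nodes.

\emph{Traffic Model}: Flow $s$ goes from node $s$ to node $\varphi(s)$, where $\varphi$ is any derangement. The traffic is \emph{paired} if $\varphi^2$ is the identity. At the end of each slot, every source independently generates a packet with probability $\lambda$. Let $G_0$ be the simple graph with edges $\{s,\varphi(s)\}$. It has maximum degree at most $2$ and $e_0=\sigma n$ edges, where $1/2\le\sigma\le1$.

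\subsection{Buffer Constraint and Policies}
As in \cite{Liu}, a node stores at most $B_s$ packets of its own flow and at most $B_r$ packets of other flows. We assume $B_s,B_r\ge1$ and start with empty buffers.

A \emph{policy} decides which generated packets to admit, and chooses the transmitter, receiver and packet in each cell. It may randomize, use the history of the whole network, forward over any number of hops, keep copies and discard packets. It may not code packets or use future positions. Control information is free and carries no payload. A policy is \emph{conservative} if it never copies or discards an admitted packet. The 2HR scheme with feedback in \cite{Liu} is conservative.

\subsection{Performance Metrics}
Let $R_t$ be the number of distinct packets delivered in the first $t$ slots, and $W_t$ the sum of their delays from generation to delivery.

\textbf{Throughput}: $T=\liminf_{t\to\infty}\E R_t/(nt)$.

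\textbf{Throughput Capacity}: $T_c$ is the supremum of $T$ over $\lambda\in(0,1]$ and all policies.

\textbf{End-to-end (E2E) Delay}: $\E\{D\}=\limsup_{t\to\infty}\E W_t/\E R_t$.

Thus $T$ is an average over flows. Suppose that all cycles of $\varphi$ have equal length, as in both examples in \cite{Liu}. Then the permutations commuting with $\varphi$ act transitively on the flows. Relabeling a policy by a uniformly chosen such permutation gives every individual flow expected throughput $T$.

\subsection{Designated Relay Routing}
Put
\begin{equation}
B=\min\{B_r,\lceil M^2/n\rceil\},\qquad \epsilon=(B/n)^{1/14},\qquad K=B\epsilon^{-3}. \label{eq:par}
\end{equation}
As $n\to\infty$, we have $\epsilon\to0$ if $B_r=o(n)$ or $d\to\infty$. Throughout, $\epsilon_0\le1/100$ is a sufficiently small absolute constant, and the constants in $O(\epsilon)$ are absolute.

The scheme uses a fixed set $\mathcal P$ of pairs $(r,s)$, each meaning that node $r$ may carry one packet of flow $s$. We call $\{s,r\}$ the \emph{pick-up edge} and $\{r,\varphi(s)\}$ the \emph{drop-off edge} of $(r,s)$.

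\begin{lemma}\label{lem:assign}
If $\epsilon\le\epsilon_0$, there is a set $\mathcal P$ of pairs $(r,s)$ with $r\notin\{s,\varphi(s)\}$ such that:
\begin{enumerate}
\item[(P1)] the drop-off edges are distinct and lie outside $G_0$;
\item[(P2)] each node occurs at most $2K$ times in each coordinate;
\item[(P3)] $|\mathcal P\cap(U\times Y)|\ge nB/(4\epsilon)$ whenever $|U|,|Y|\ge\epsilon n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:assign}.\end{IEEEproof}

The \emph{designated relay} (DR) scheme has an integer parameter $1\le b\le B$, and each source keeps at most one packet. Every cell executes the first available operation in the following list, breaking ties arbitrarily within the cell.
\begin{enumerate}
\item (\textbf{Source-to-Destination}) A source sends its packet to its destination.
\item (\textbf{Relay-to-Destination}) A relay sends a stored packet to that packet's destination.
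\item (\textbf{Source-to-Relay}) A source $s$ sends its packet to a node $r$ with $(r,s)\in\mathcal P$ that holds fewer than $b$ relay packets, none of them from flow $s$.
\end{enumerate}
In \emph{saturated mode}, $\lambda=1$ and an empty source always admits the new packet, so all sources are nonempty at the start of every slot after the first. In \emph{paced mode} with rate $\tau\le\lambda$, operation 1 is omitted and an empty source admits a generated packet with probability $\tau/\lambda$. Both modes are conservative.

\section{Buffer Occupancy Process Analysis}\label{sec:occ}
We represent the buffer contents by a graph and derive estimates that hold in every state. This avoids any independence assumption between buffers.

\subsection{Occupancy Graphs}
The set $S$ of nodes in a given cell contains each node independently with probability $1/M$. For a graph $G$ on the nodes, let $e(G)$ be its number of edges and $\Psi(G)$ the probability that $S$ contains an edge of $G$. Define
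\[
F(x)=1-(1-M^{-2})^x=1-e^{-ax},\qquad a=-\ln(1-M^{-2}),\qquad L_0=\frac{\ln2}{a}.
\]
The function $F$ is increasing, concave and subadditive on $[0,\infty)$, and $F(L_0)=1/2$. Also $F(x)\le x/M^2$ for integers $x\ge0$. Since $M^2-1\le1/a\le M^2$, we have $M^2/2\le L_0\le M^2$.

The next lemma is an elementary form of the Poisson approximation associated with the inequalities of Harris and Janson \cite{Harris,AS}.

\begin{lemma}\label{lem:graph}
Every graph satisfies $\Psi(G)\le F(e(G))$. If $G\subseteq G'$ and $G'$ has maximum degree at most $\Delta$, then
\[
\Psi(G')-\Psi(G)\ge(1-2\Delta/M)\,[F(e(G'))-F(e(G))].
\]
\end{lemma}
\begin{IEEEproof}
Harris's inequality states that decreasing events of independent Bernoulli variables occur together with probability at least the product of their probabilities. Applying it to the events $f\not\subseteq S$, for $f\in G$, gives the first claim.

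List the edges of $G'$ as $f_1,f_2,\dots$, with those of $G$ first, and condition on $f_k\subseteq S$. At most $2\Delta$ earlier edges meet $f_k$, and each lies in $S$ with probability $1/M$. Every other earlier edge does so with probability $M^{-2}$. By Harris's inequality, $f_k$ is the first edge contained in $S$ with probability at least
\[
M^{-2}(1-1/M)^{2\Delta}(1-M^{-2})^{k-1}\ge(1-2\Delta/M)[F(k)-F(k-1)].
\]
Sum over $e(G)<k\le e(G')$.
\end{IEEEproof}

\subsection{Transmission Rates of the DR Scheme}
In this subsection assume $\epsilon\le\epsilon_0$. In saturated mode, assume $M\ge\epsilon\sqrt n$, ignore the first slot and put $g=e_0$. In paced mode, assume $M^2\ge n$ and $\tau\le B/M$, and put $g=0$. Let
\[
L=\min\{nb,L_0\},\qquad c=MF(g+L).
\]
At the start of a slot, let $Y$ be the set of nonempty sources and $N$ the total number of relay packets.

\begin{lemma}\label{lem:rates}
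Conditionally on the past, the following hold in each slot.
\begin{enumerate}
\item[(a)] The expected number of deliveries is at least $(1-20\epsilon^3)MF(g+N)$.
\item[(b)] If $|Y|\ge\epsilon n$ and $N\le L-\epsilon nb$, the expected number of packets leaving their sources is at least $(1-O(\epsilon))c$.
\item[(c)] Let $\xi$ count the deliveries, the packets leaving their sources or, in paced mode, the admissions. Then $\E\xi^2\le11\epsilon^3n\,\E\xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:rates}.\end{IEEEproof}

Thus each stage of the path works fast enough whenever it is the stage holding up the others. A standard exponential potential turns this observation into a throughput bound.

\begin{lemma}\label{lem:flow}
The DR scheme satisfies $nT\ge(1-O(\epsilon))c^*$, where $c^*=c$ in saturated mode and $c^*=\min\{c,n\tau\}$ in paced mode.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:flow}.\end{IEEEproof}

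\section{Performance Analysis}\label{sec:perf}
We now compare the DR scheme with arbitrary policies. Let $p=\Pr(|S|\ge2)$ and $q=\Psi(G_0)$, and define
\begin{equation}
C_\infty=\frac{p+q}{2d},\qquad
C=\min\left\{\frac{1-(1-M^{-2})^{n(B_r+\sigma)}}{d},\;C_\infty\right\}. \label{eq:C}
\end{equation}
The quantity $C_\infty$ is due to Neely and Modiano \cite{NM}, and is the infinite-buffer capacity for paired traffic. The other term in $C$ accounts for storage. Since $(p+q)/2\le(1+F(e_0))/2=F(e_0+L_0)$, and since $nB\ge L_0$ whenever $B<B_r$,
\begin{equation}
dC\le F(e_0+\min\{nB_r,L_0\})=F(e_0+\min\{nB,L_0\}). \label{eq:key}
\end{equation}

\subsection{Throughput and Expected E2E Delay}
\begin{theorem}\label{thm:conv}
For all $n$, $m$, $B_s$, $B_r$ and $\lambda$, every policy satisfies $T\le\min\{\lambda,C\}$. Every conservative policy with $T>0$ also satisfies
\[
\E\{D\}\ge D^*(T):=\frac{F^{-1}(dT)}{nT}=\frac{\ln(1-dT)}{nT\ln(1-M^{-2})}.
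\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

\begin{theorem}\label{thm:load}
Let $\epsilon\le\epsilon_0$ and $0<\tau\le\min\{\lambda,C-1/M\}$. For every $B_s\ge1$, the DR scheme in paced mode with rate $\tau$ and $b=\lceil F^{-1}(d\tau)/n\rceil$ is feasible and satisfies
\begin{align*}
(1-O(\epsilon))\tau&\le T\le\tau,\\
\E\{D\}&\le(1+O(\epsilon))\,(D^*(\tau)+d)+O(\epsilon)/\tau.
\end{align*}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:load}.\end{IEEEproof}

\begin{remark}\label{rem:opt}
Let $\epsilon\to0$. If $\lambda\le C-1/M$ or $MC\to\infty$, the two theorems show that the best throughput at load $\lambda$ is $(1-o(1))\min\{\lambda,C\}$. For delay, note that $D^*(\tau)\ge1/(aM)\ge M/2$, and that $d\tau\le1/2$ by Appendix~\ref{app:load}. Hence, if $n=o(M^2)$ and $M\tau$ is bounded away from zero, the scheme of Theorem~\ref{thm:load} has delay $(1+o(1))D^*(T)$. This is asymptotically optimal among conservative policies with the same throughput.
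\end{remark}

\subsection{Throughput Capacity and Its Large-Buffer Limit}
The following theorem is our main result.

\begin{theorem}\label{thm:cap}
For every derangement $\varphi$ and all $n$, $m$ and $B_s,B_r\ge1$,
\[
(1-O(\epsilon))\,C\le T_c\le C,
\]
with $\epsilon$ as in (\ref{eq:par}) and $C$ as in (\ref{eq:C}). In particular, $T_c\sim C$ as $n\to\infty$ if $B_r=o(n)$ or $d\to\infty$.
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:conv}. The lower bound is trivial for $\epsilon>\epsilon_0$, so let $\epsilon\le\epsilon_0$ and run the DR scheme in saturated mode with $b=B$. If $M\ge\epsilon\sqrt n$, Lemma~\ref{lem:flow} and (\ref{eq:key}) give the claim.

If $M<\epsilon\sqrt n$, note that $G_0$ contains a matching with at least $n/3$ edges. Hence $q\ge1-e^{-n/(3M^2)}\ge1-e^{-1/(3\epsilon^2)}$. Operation 1 alone yields $T\ge q/d$, while $C\le1/d$.
\end{IEEEproof}

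\begin{remark}\label{rem:order}
For all sufficiently large $n$, we also have $T_c=\Theta(C)$ uniformly in $m$ and $B_r$. Indeed, fix $\delta>0$ so that Theorem~\ref{thm:cap} gives $T_c\ge C/2$ whenever $B_r\le\delta n$. For larger $B_r$, use only $\lfloor\delta n\rfloor$ relay positions. Then $F(n\lfloor\delta n\rfloor)\ge1-e^{-\delta d^2/2}$, whereas $dC_\infty\le p\le\min\{1,d^2\}$.
\end{remark}

At constant density, a different two-hop scheme comes exponentially close to $C_\infty$ with linear buffers, and no policy does better than exponentially close.

\begin{theorem}\label{thm:gap}
Let $n\to\infty$ with $d\to d_0\in(0,\infty)$. Let $P_k$ be the probability that a Poisson variable of mean $d_0$ is at least $k$, and fix $\beta>P_2/P_4$. There are constants $c_1,c_2>0$ such that, for paired traffic, all large $n$, all $B_s\ge1$ and all $B_r\ge\beta n$,
\[
e^{-c_1B_r}\le C_\infty-T_c\le e^{-c_2B_r}.
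\]
For an arbitrary derangement the same holds with $O(1/n)$ added to the right-hand side.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

\section{Case Studies}\label{sec:case}
We apply the results to two design questions. Both corollaries are proved in Appendix~\ref{app:cor}.

\textbf{Adjustable Cell Size:} Larger cells give a relay more chances to meet a destination, but allow fewer simultaneous transmissions.

\begin{corollary}\label{cor:sqrt}
If $2\le B_r=o(n)$, then
\[
\sup_m T_c\sim\left(1-2^{-1-\sigma/B_r}\right)\sqrt{\frac{B_r}{n\ln2}},
\]
and any cell size with $d\sim\sqrt{n\ln2/B_r}$ attains this asymptotically. If also $B_r\to\infty$, the right-hand side is asymptotic to $\sqrt{B_r/(4n\ln2)}$.
\end{corollary}

\textbf{Local Scheduling based MAC (LS-MAC):} Part of the gain in Theorem~\ref{thm:cap} comes from choosing the transmitter. Under the LS-MAC of \cite{Liu}, the transmitter is instead a uniformly random node of the cell. Here $p_{sd}$ is the probability that a given node is the transmitter and a second given node shares its cell.

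\begin{corollary}\label{cor:ls}
Let $d\to d_0\in(0,\infty)$ and $B_r=o(n)$. The supremum of $T$ over $\lambda$ and all policies that obey LS-MAC is $(1-o(1))(B_r+1)p_{sd}$.
\end{corollary}

\section{Numerical Results and Discussions}\label{sec:num}
Let $d\to d_0$, $B_r\to\infty$ and $B_r=o(n)$. The LS-MAC expressions in \cite{Liu} give $p_{sr}\to P_2/(2d_0)$ and $np_{sd}\to1-(1-e^{-d_0})/d_0$. Table~\ref{tab} lists the resulting limits. Its second row uses \cite[Lemma 1]{LiuAH}, by which a relay delivers with probability at most $(p/d)B_r/(n-3+B_r)$ per slot.

\begin{table}[ht]
\centering
\caption{Limit of $nT/B_r$ at Maximum Throughput}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Policy & General $d_0$ & $d_0=2$\\ \hline
2HR, formula (\ref{eq:old}) \cite{Liu} & $P_2/(2d_0)$ & $0.148$\\
2HR with optimized ratio \cite{LiuAH} & at most $P_2/d_0$ & at most $0.297$\\
Optimum under LS-MAC (Corollary~\ref{cor:ls}) & $1-(1-e^{-d_0})/d_0$ & $0.568$\\
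Optimum over all policies (Theorem~\ref{thm:cap}) & $d_0$ & $2$\\ \hline
\end{tabular}
\end{table}

At the density $2$ used in \cite{Liu}, the capacity is about $13.5$ times (\ref{eq:old}), and a factor of about $3.8$ is available without changing the MAC. In the same regime, the delay formula of \cite{Liu} is at least $(1-o(1))n/p_{sr}\approx6.7n$. Theorem~\ref{thm:load} gives delay $(1+o(1))n/2$ for $1/M\le\tau\le\min\{\lambda,C-1/M\}$.

For linear buffers at density $2$, we have $P_2/P_4\approx4.16$. At $B_r=5n$, formula (\ref{eq:old}) asymptotically loses one sixth of $C_\infty$, while the optimal loss for paired traffic is exponentially small in $n$. These figures are limits rather than simulation results. In particular, the error term $O(\epsilon)$ is too coarse to be informative for small networks.

\section{Conclusion}\label{sec:con}
For cell-partitioned MANETs with i.i.d.\ mobility and uncoded unicast transmissions, we determined the flow-averaged capacity over all causal policies up to a factor $1+o(1)$ when relay buffers are sublinear or the density diverges. Two hops, one copy of each packet and one packet of source buffer suffice. At constant density we also treated buffers above an explicit linear threshold. For linear buffers below that threshold, our results determine the capacity only up to a constant factor (Remark~\ref{rem:order}). Its exact value there, and the extension to mobility with memory, remain open.

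\appendices

\section{Proof of Lemma~\ref{lem:assign}}\label{app:assign}
We use the usual random construction of an expanding graph. Note that $K/n=\epsilon^{11}$, $K\ge n^{3/14}$ and $n\ge\epsilon^{-14}$. Treat each unordered pair $\{i,j\}\notin G_0$ independently. Insert $(i,\varphi^{-1}(j))$ with probability $K/n$, insert $(j,\varphi^{-1}(i))$ instead with probability $K/n$, and otherwise insert nothing. Then (P1) holds, and every inserted $(r,s)$ has $r\notin\{s,\varphi(s)\}$.

Each count in (P2) is a sum of independent indicators with mean at most $K$. By the Chernoff bound it exceeds $2K$ with probability at most $e^{-K/3}$.

For fixed $U$ and $Y$, the count in (P3) is also a sum of independent indicators, one for each unordered pair. Its mean is at least $(K/n)|U|(|Y|-3)\ge nB/(2\epsilon)$. It is below half its mean with probability at most $e^{-n/(16\epsilon)}$. The total failure probability is therefore at most $2ne^{-K/3}+4^ne^{-n/(16\epsilon)}$, which is less than $1$ for small $\epsilon_0$.

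\section{Proof of Lemma~\ref{lem:rates}}\label{app:rates}
We first show that $B/M\le\epsilon^6$. If $B=1$, then $1/M\le\epsilon^{-1}n^{-1/2}=\epsilon^6$. If $B\ge2$, then $M^2>n$ and $B\le2M^2/n$, so $(B/M)^2\le2B/n\le\epsilon^{12}$. It follows that $K/M\le\epsilon^3$.

Let $H$ consist of $G_0$ and all pick-up and drop-off edges. By (P2), its maximum degree is at most $8K+2\le10K$. Thus Lemma~\ref{lem:graph} applies to subgraphs of $H$ with the factor $1-20\epsilon^3$.

(a) Let $G_1$ consist of the drop-off edges of the stored relay packets, together with $G_0$ in saturated mode. By (P1), $e(G_1)=g+N$. A cell makes a delivery exactly when it contains an edge of $G_1$. Apply Lemma~\ref{lem:graph} to the empty graph and $G_1$.

(b) Since $N\le(1-\epsilon)nb$, at least $\epsilon n$ nodes hold fewer than $b$ relay packets. By (P3), at least $nB/(4\epsilon)-nB$ pairs $(r,s)$ meet the buffer conditions of operation 3. Add their pick-up edges to $G_1$ to obtain $G_2$. Each edge arises from at most two pairs, and $e(G_1)\le2nB$. Hence, with $k=1/(10\epsilon)$,
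\[
e(G_2)-e(G_1)\ge nB\left(\frac1{8\epsilon}-\frac52\right)\ge knB\ge kL.
\]
A cell executes operation 3 exactly when it contains an edge of $G_2$ but none of $G_1$. Counting operations 1 and 3, the expectation in (b) is at least
\[
(1-20\epsilon^3)M\left[F(g)+e^{-ag}e^{-aN}F(kL)\right].
\]
Here $e^{-aN}\ge1/2$, because $N\le L_0$. The function $f\mapsto1-(1-f)^k$ is concave and vanishes at $0$. Comparing $f=F(L)\le1/2$ with $f=1/2$ gives $F(kL)\ge2(1-2^{-k})F(L)$. The bracket is therefore at least
\[
(1-2^{-k})[F(g)+e^{-ag}F(L)]=(1-2^{-k})F(g+L).
\]

(c) For the two transmission counts, write $\xi=\sum_i\xi_i$ with one indicator for each cell. The event $\xi_j=1$ requires an edge of $H$ in cell $j$. Given the contents of cell $i\ne j$, the remaining nodes are independent and uniform on the other cells. Thus $\E\xi_i\xi_j\le\E\xi_i\cdot e(H)/(M-1)^2$. Since $e(H)\le5nK$,
\[
\E\xi^2\le\left(1+\frac{5nK}{M-1}\right)\E\xi\le11\epsilon^3n\,\E\xi.
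\]
Given the transmissions of the slot, the number of admissions in paced mode is binomial with at most $n$ trials and success probability $\tau\le\epsilon^6$. So $\E\xi^2\le(1+n\tau)\E\xi$, which suffices.

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
Let $A$, $I$ and $R$ count the packets admitted, sent by their sources and delivered before the current slot. Then $|Y|=A-I$ and $N=I-R$. Set
\[
X_1=A-2\epsilon n,\qquad X_2=I,\qquad X_3=R+L-2\epsilon nb,
\]
omitting $X_1$ in saturated mode. Let $\xi_i\ge0$ be the increment of $X_i$ in the slot. Expectations of increments are conditional on the past. Call $i$ \emph{lagging} if $X_i\le\min_jX_j+\epsilon n$. We claim that $\E\xi_i\ge(1-O(\epsilon))c^*$ for every lagging $i$.
\begin{itemize}
\item If $1$ is lagging, comparison with $X_2$ gives $|Y|\le3\epsilon n$. Hence $\E\xi_1\ge(1-3\epsilon)n\tau$.
\item If $2$ is lagging, comparison with $X_3$ gives $N\le L-\epsilon nb$. Also $|Y|\ge\epsilon n$, by comparison with $X_1$ or by saturation. Lemma~\ref{lem:rates}(b) applies.
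\item If $3$ is lagging, comparison with $X_2$ gives $N\ge L-3\epsilon nb$. Moreover $nb\le4(g+L)$. This is clear if $L=nb$. Otherwise $L\ge M^2/2$ and $nb\le M^2+n$, where $n\le2g$ in saturated mode and $n\le M^2$ in paced mode. Thus $g+N\ge(1-12\epsilon)(g+L)$, and the claim follows from Lemma~\ref{lem:rates}(a) and the concavity of $F$.
\end{itemize}

Put $\theta=1/(\epsilon^2n)$, $V=-\theta^{-1}\ln\sum_ie^{-\theta X_i}$ and $\pi_i=e^{-\theta X_i}/\sum_je^{-\theta X_j}$. Using $-\ln z\ge1-z$ and $1-e^{-y}\ge y-y^2/2$ for $y\ge0$, the increment of $V$ is
\[
-\frac1\theta\ln\sum_i\pi_ie^{-\theta\xi_i}\ge\sum_i\pi_i\left(\xi_i-\frac{\theta\xi_i^2}2\right).
\]
By Lemma~\ref{lem:rates}(c), its expectation is at least $(1-6\epsilon)\sum_i\pi_i\E\xi_i$. An index that is not lagging has $\pi_i\le e^{-1/\epsilon}$. Hence $V$ gains at least $(1-O(\epsilon))c^*$ in expectation in every slot. Since $V\le X_3\le R+L$, summing over slots proves the lemma.

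\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Clearly $T\le\lambda$. At the start of a slot, join two nodes if one stores a packet destined for the other. This graph has at most $e_0+nB_r$ edges and is independent of the new positions. A delivery requires one of its edges in a cell. Lemma~\ref{lem:graph} gives $nT\le MF(e_0+nB_r)$.

The bound $T\le C_\infty$ is the counting argument of \cite{NM}. We keep a remainder term for later use. For each packet delivered by slot $t$, trace the first copy to reach the destination back to the packet's generation, and call these transmissions its \emph{path}. Let $r_1$, $r_2$ and $r_3$ count the paths of length one, two and at least three.

Among the cell--slot pairs up to slot $t$, let $U_t$ count those with at least two nodes and $V_t$ those containing an edge of $G_0$. Call a cell--slot pair \emph{wasted} if it has at least two nodes but carries no transmission of a path of length at most two. Let $Z_t$ count the wasted pairs. Then $U_t=r_1+2r_2+Z_t$, $r_1\le V_t$ and $3r_3\le Z_t$. Therefore
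\begin{equation}
2R_t\le U_t+V_t-Z_t/3. \label{eq:waste}
\end{equation}
As $\E U_t=Mpt$ and $\E V_t=Mqt$, we obtain $T\le C_\infty$.

The delay bound is a finite-horizon form of Little's law \cite{Little}. Fix $t$ and put $J=n(B_s+B_r)$. Call a packet \emph{young} while it has been present at no more than $\sqrt t$ slot starts, and let $y_u$ count the young packets at the start of slot $u$. The total storage time is at most $Jt$, so at most $J\sqrt t$ packets are delivered when no longer young.

Under a conservative policy, each packet has one copy, and at the end of slot $t$ every admitted packet is delivered or still stored. Hence $\sum_{u\le t}y_u\le W_t+J\sqrt t$. Apply Lemma~\ref{lem:graph} to the graph of young packets, and then Jensen's inequality:
\[
\E R_t\le J\sqrt t+M\sum_{u\le t}\E F(y_u)\le J\sqrt t+Mt\,F\!\left(\frac{\E W_t+J\sqrt t}{t}\right).
\]
Along a sequence with $\E R_t/(nt)\to T$, this gives $\liminf\E W_t/t\ge F^{-1}(dT)$. The claim follows.

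\section{Proof of Theorem~\ref{thm:load}}\label{app:load}
The hypothesis implies $1/M<C\le1/d$, so $M^2>n$. By (\ref{eq:key}), subadditivity and $F(e_0)\le n/M^2=d/M$,
\[
d\tau\le F(\min\{nB,L_0\})\le1/2.
\]
Put $x=F^{-1}(d\tau)$. Then $x\le\min\{nB,L_0\}$, so $1\le b\le B$ and $L\ge x$. Also $\tau\le F(nB)/d\le B/M$. Lemma~\ref{lem:flow} applies with $c\ge MF(x)=n\tau$ and gives the lower bound on $T$. The upper bound holds because each source admits at rate at most $\tau$.

For the delay, $W_t\le\sum_{u\le t}(|Y_u|+N_u)$, where the subscript $u$ refers to the start of slot $u$. Let $A_t$ and $I_t$ count admissions and source departures in the first $t$ slots. Each source that is empty after the transmissions admits a packet with probability $\tau$. Hence, for large $t$,
\[
\sum_{u\le t}\E|Y_u|=nt-\frac{\E A_t}{\tau}+\E I_t=O(\epsilon)nt.
\]
Here we used $A_t\ge R_t$ and $\E I_t\le n\tau t\le\epsilon nt$. Dividing by $\E R_t$, the sources contribute $O(\epsilon)/\tau$ to the delay.

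Since $N_u\le nb$, concavity gives $F(N_u)\ge N_uF(nb)/(nb)$. By Lemma~\ref{lem:rates}(a),
\[
\sum_{u\le t}\E N_u\le(1+O(\epsilon))\frac{nb}{MF(nb)}\,\E R_t.
\]
With $y=az$, the derivative of $z/F(z)$ is $(1-e^{-y}-ye^{-y})/(1-e^{-y})^2$. It is at most $1$ because $1-y\le e^{-y}$. Since $x\le nb\le x+n$,
\[
\frac{nb}{MF(nb)}\le\frac{x}{MF(x)}+\frac nM=D^*(\tau)+d,
\]
which completes the proof.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Constants in this appendix may depend on $d_0$ and $\beta$.

\subsection{Upper Bound on the Gap}
Take $\lambda=1$ and keep all sources nonempty. In every cell, list the nodes in uniformly random order $u_1,u_2,\dots$. Call an ordered pair $(r,j)$ \emph{loaded} if $r$ stores a relay packet for $j$. A cell with at least two nodes takes the first available action below.
\begin{enumerate}
\item A source sends directly to its destination.
\item If $(u_1,u_2)$ is loaded, $u_1$ delivers to $u_2$.
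\item If there are at least four nodes and $(u_3,u_4)$ is loaded, $u_3$ delivers to $u_4$.
\item Node $u_1$ offers its own packet to $u_2$. The offer is refused if $u_2=\varphi^2(u_1)$ or the relay buffer of $u_2$ is full, and is accepted otherwise.
\end{enumerate}
The first ground for refusal ensures that no loaded pair is an edge of $G_0$. It never arises for paired traffic.

Let $p_k=\Pr(|S|\ge k)$ and $\kappa_k=Mp_k/(n(n-1))\sim P_k/(d_0n)$. Let $x$ be the current fraction of ordered pairs that are loaded. Fix a relay $r$ and a node $j\ne r$ with $\{r,j\}\notin G_0$, and let $Q_j$ count the packets at $r$ destined for $j$.

A given ordered pair is $(u_1,u_2)$ in some cell with probability $\kappa_2$. It occupies a specified one of the positions $(u_1,u_2)$ and $(u_3,u_4)$, in a cell with at least four nodes, with probability $\kappa_4$. In the latter case, the pair in the other position is uniform among ordered pairs of the remaining nodes, so it is loaded with probability $x+O(1/n)$. Finally, $r$ and $j$ share a cell that contains an edge of $G_0$ with probability at most $M^{-1}(4/M+n/M^2)=O(n^{-2})$. Thus, for a constant $c_3>0$ and in every state,
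\begin{align*}
\Pr(r\text{ delivers to }j)&\ge\mu:=\kappa_2+\kappa_4(1-x)-c_3n^{-2}\quad\text{if }Q_j>0,\\
\Pr(r\text{ is offered a packet for }j)&\le\kappa_2-\kappa_4x+c_3n^{-2}.
\end{align*}
Fix $\rho$ with $P_2/(P_2+P_4)<\rho<\beta/(1+\beta)$. The ratio $(\kappa_2-\kappa_4x)/(\kappa_2+\kappa_4-\kappa_4x)$ is largest at $x=0$. Hence, for large $n$, the offer probability is at most $\rho\mu$.

We next dominate the queues at $r$. In one slot, the offers to $r$ and the deliveries by $r$ are mutually exclusive. Using extra randomness, define mutually exclusive \emph{signals} $+_j$ and $-_j$ with conditional probabilities $\rho\mu$ and $\mu$. We require that an offer for $j$ implies $+_j$, and that $-_j$ implies a delivery to $j$ when $Q_j>0$. To do so, first assign the offer events and the required parts of the delivery events, and then complete the signals from the unassigned probability. There is enough of it, because the total needed is at most
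\[
2(n-1)(\kappa_2+\kappa_4)=\frac{2(p_2+p_4)}{d}\le\frac{\E|S|}{d}=1.
\]
Let $\tilde Q_j$ start at zero, increase by one on $+_j$, and decrease by one on $-_j$ unless it is zero. By induction, $\tilde Q_j\ge Q_j$.

Given the past and that a signal occurs, the law of its type does not depend on $\mu$. Successive signal types are therefore i.i.d. Observed at signals, $\tilde Q$ is a monotone Markov chain. Detailed balance shows that the product of the geometric laws $(1-\rho)\rho^k$, $k\ge0$, is stationary. Having started from zero, the chain is stochastically below this law after any fixed number of signals.

Let $\Gamma$ be a sum of $n$ independent such geometric variables. An offer refused by $r$ only for lack of space is a signal, and just before it $\sum_j\tilde Q_j\ge B_r$. There are at most $t$ signals in $t$ slots, so the expected number of these refusals is at most $t\Pr(\Gamma\ge B_r)$. For $1<z<1/\rho$, Markov's inequality and $n\le B_r/\beta$ give
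\[
\Pr(\Gamma\ge B_r)\le\left[\frac1z\left(\frac{1-\rho}{1-\rho z}\right)^{1/\beta}\right]^{B_r}.
\]
The bracket equals $1$ at $z=1$, with logarithmic derivative $-1+\rho/(\beta(1-\rho))<0$. A suitable $z$ therefore gives the bound $e^{-c_2B_r}$.

After the first slot, every cell with at least two nodes makes a delivery or an offer. Accepted offers exceed relay deliveries by at most $nB_r$. With $U_t$ and $V_t$ as in Appendix~\ref{app:conv},
\[
2R_t\ge U_t+V_t-(\text{number of refusals})-nB_r-2M.
\]
For paired traffic this yields $T\ge C_\infty-e^{-c_2B_r}$. In general, refusals with $u_2=\varphi^2(u_1)$ occur at rate at most $n\kappa_2$ and cost a further $\kappa_2/2=O(1/n)$.

\subsection{Lower Bound on the Gap}
Consider any policy and any pair $\{u,v\}\notin G_0$. Call a slot \emph{private} if $u$ and $v$ are the only nodes in some cell. This has probability $\gamma=M^{-1}(1-1/M)^{n-2}$, and $M\gamma\to e^{-d_0}$. Call a slot \emph{external} if $u$ shares a cell with $\varphi(v)$ or $\varphi^{-1}(v)$, or $v$ shares a cell with $\varphi(u)$ or $\varphi^{-1}(u)$. This has probability at most $4/M$, and no slot is both private and external.

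Divide the sequence of private and external slots into consecutive blocks of length $\ell=4B_r+1$. Consider a block with only private slots, and the transmissions from $u$ to $v$ in it that lie on paths of length at most two. None is direct, since $\{u,v\}\notin G_0$. If one is a first hop, its packet stays at $v$ until an external slot, hence until the block ends. If one is a second hop, its packet reached $u$ in an external slot, hence before the block began. There are at most $B_r$ transmissions of each kind, and the same holds from $v$ to $u$. So the block contains a wasted cell--slot pair.

Blocks are completed at rate at least $\gamma/\ell$. Independently, each has only private slots with probability at least $(1+4/(M\gamma))^{-\ell}$. There are at least $n(n-3)/2$ choices of $\{u,v\}$, and they give distinct wasted pairs. By the law of large numbers, Fatou's lemma and (\ref{eq:waste}),
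\[
C_\infty-T\ge\frac{(n-3)\gamma}{12\ell}\left(1+\frac4{M\gamma}\right)^{-\ell}\ge e^{-c_1B_r}.
\]

\section{Proofs of Corollaries~\ref{cor:sqrt} and~\ref{cor:ls}}\label{app:cor}
\emph{Corollary~\ref{cor:sqrt}}: Put $v=an$. Since $M\le1+\sqrt{n/v}$, (\ref{eq:key}) gives $C\le1/n+h(v)/\sqrt n$, where
\[
h(v)=v^{-1/2}\min\left\{1-e^{-(B_r+\sigma)v},\;1-\tfrac12e^{-\sigma v}\right\}.
\]
The two terms cross at $v^*=\ln2/B_r$. For $v<v^*$, put $y=(B_r+\sigma)v\le\frac32\ln2$. Then $h'$ has the sign of $1+2y-e^y$, which is positive. For $v>v^*$, $h'$ has the sign of $(\sigma v+\frac12)e^{-\sigma v}-1$, which is negative. Thus $h$ is largest at $v^*$, and the upper bound follows.

Conversely, choose $m$ with $m^4\sim nB_r/\ln2$. Then $v\sim v^*$ and $d\sim\sqrt{n\ln2/B_r}\to\infty$, so $p\to1$. Lemma~\ref{lem:graph} gives $q=F(e_0)+o(1)$. Hence $dC=1-2^{-1-\sigma/B_r}+o(1)$, and Theorem~\ref{thm:cap} applies.

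\emph{Corollary~\ref{cor:ls}}: A node stores packets for at most $B_r+1$ destinations, so $T\le(B_r+1)p_{sd}$.

For the lower bound, run the saturated DR scheme with $b=B$, each transmitter applying the priority list to its own options. For large $n$ we have $B=B_r$, $L=nB$ and $M\ge\epsilon\sqrt n$. The probability that node $i$ is the transmitter and two further given nodes share its cell is
\[
M^{-2}\,\E\frac1{3+\mathrm{Bin}(n-3,1/M)}\le M^{-2}\,\E\frac1{2+\mathrm{Bin}(n-2,1/M)}=\frac{p_{sd}}M.
\]
Let $\{i,j\}$ be an edge of the graph $H$ of Appendix~\ref{app:rates}. It follows that, with probability at least $(1-10\epsilon^3)p_{sd}$, node $i$ is the transmitter and $j$ is its only $H$-neighbor in the cell.

By (P1), exactly $n+N$ ordered pairs permit a delivery. Under the hypotheses of Lemma~\ref{lem:rates}(b), at least $nB/(4\epsilon)-3nB\ge n(B+1)$ other ordered pairs permit operation 3. So parts (a) and (b) of Lemma~\ref{lem:rates} hold with $g=n$ and with $MF(x)$ replaced by the linear function $p_{sd}x$. The proof of part (c) is unchanged. Appendix~\ref{app:flow} uses only these three bounds, concavity and $nb\le4(g+L)$. It therefore gives $nT\ge(1-O(\epsilon))p_{sd}\,n(B+1)$.

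\begin{thebibliography}{11}
\bibitem{GT} M.~Grossglauser and D.~Tse, ``Mobility increases the capacity of ad hoc wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, no.~4, 2002.
\bibitem{NM} M.~J. Neely and E.~Modiano, ``Capacity and delay tradeoffs for ad hoc mobile networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.
\bibitem{UN} R.~Urgaonkar and M.~J. Neely, ``Network capacity region and minimum energy function for a delay-tolerant mobile ad hoc network,'' \emph{IEEE/ACM Trans. Netw.}, vol.~19, no.~4, 2011; arXiv:1101.1712.
\bibitem{EG} A.~El Gamal, J.~Mammen, B.~Prabhakar, and D.~Shah, ``Optimal throughput-delay scaling in wireless networks, Part I: The fluid model,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{HC} J.~D. Herdtner and E.~K.~P. Chong, ``Throughput-storage tradeoff in ad hoc networks,'' in \emph{Proc. IEEE INFOCOM}, 2005.
\bibitem{LiuAH} J.~Liu, M.~Sheng, Y.~Xu, J.~Li, and X.~Jiang, ``On throughput capacity for a class of buffer-limited MANETs,'' arXiv:1509.06916, 2015.
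\bibitem{LiuTWC} J.~Liu, M.~Sheng, Y.~Xu, J.~Li, and X.~Jiang, ``End-to-end delay modeling in buffer-limited MANETs: A general theoretical framework,'' arXiv:1509.06969, 2015.
\bibitem{Liu} J.~Liu, Y.~Xu, Y.~Shen, X.~Jiang, and T.~Taleb, ``On performance modeling for MANETs under general limited buffer constraint,'' arXiv:1609.02252, 2016.
\bibitem{Harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\bibitem{AS} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\bibitem{Little} J.~D.~C. Little, ``A proof for the queuing formula: $L=\lambda W$,'' \emph{Oper. Res.}, vol.~9, no.~3, 1961.
\end{thebibliography}

\end{document}
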